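# Exact Penalties of Optimal Order for Masked Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric nonnegative matrix factorization of a partially observed network can be computed by using two factors and penalizing their difference. Liu, Gu, and Zhang showed that the factors agree at a critical point whose masked product is small relative to the penalty. We remove the hypothesis on the critical point and determine how large the penalty must be. The answer is governed by the independence number $\alpha$ of the observation mask. For nonnegative data with observed diagonal, every critical point of the rank-$r$ model is symmetric once the penalty exceeds $1+\frac12\sqrt r\,\alpha^{1/3}$ times the spectral norm of the observed data. This is optimal up to an absolute constant for all $r,\alpha\ge2$. If diagonal entries may be missing, the optimal order at every fixed rank $r\ge2$ becomes $\sqrt{\alpha/\log\alpha}$. None of the bounds involves an initialization or the Frobenius norm of the data.

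**Key words.** Symmetric nonnegative matrix factorization, missing entries, exact penalty, independence number.

## 1. Introduction

### 1.1. Background and Motivation

Communities in a network can be found by approximating its symmetric nonnegative similarity matrix $X\in\mathbb R^{n\times n}$ by $UU^T$, where the rows of $U\in\mathbb R_+^{n\times r}$ describe memberships. This is **Symmetric Nonnegative Matrix Factorization (SymNMF)**. Often only the entries in a symmetric set $E\subseteq[n]\times[n]$ have been measured. For this situation Liu, Gu, and Zhang [6] proposed **Masked SymNMF**,

$$\min_{U\ge0}\ \tfrac12\|\mathcal P_E(X-UU^T)\|_F^2,\tag{1}$$

where $\mathcal P_E$ sets the entries outside $E$ to zero. To obtain convex subproblems, they solve

$$\min_{U,V\ge0}\ f(U,V)=\tfrac12\|\mathcal P_E(X-UV^T)\|_F^2+\tfrac\lambda2\|U-V\|_F^2,\qquad\lambda>0.\tag{2}$$

For complete data, this penalty was used by Kuang, Yun, and Park [4] and analyzed by Zhu et al. [11] and Li et al. [5]. The main theorem of [6] extends that analysis to masks. It states that a critical point of (2) has $U=V$ if

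$$\|\mathcal P_E(UV^T)\|_F<2\lambda+\sigma_n(\mathcal P_E(X)),\tag{3}$$

where $\sigma_n$ is the smallest eigenvalue. Yang et al. [10, Theorem 3.1] have the spectral norm on the left of (3) and allow weakly convex regularizers. Hu [3] gives sharper pointwise tests in terms of the residual. For factors without sign constraints, Hu also classifies the masks on which every positive penalty is exact for all positive semidefinite data.

These pointwise tests involve the unknown critical point. The rules derived from them for choosing $\lambda$ in advance [3, 5, 6, 11] concern descent methods started at $U_0=V_0$, and they require at least

$$2\lambda>\|\mathcal P_E(X-U_0U_0^T)\|_F.\tag{4}$$

On a sparse network, the right side can be of order $\sqrt n$ for every $U_0$, even though $\|\mathcal P_E(X)\|_2$ stays bounded (Section 3.2).

We ask which multiple of $\|\mathcal P_E(X)\|_2$ makes *all* critical points symmetric. The relevant parameter turns out to be the **independence number** $\alpha$ of the mask: the largest size of a set of nodes no two distinct members of which form an observed pair. Complete observation has $\alpha=1$. Independent sets of a mask were used for a different purpose, the construction of spurious minima in matrix completion, by Yalcin et al. [9].

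### 1.2. Contributions

- For masks containing the diagonal, we prove exactness at every critical point when $\lambda>(1+\frac12\sqrt r\,\alpha^{1/3})\|\mathcal P_E(X)\|_2$ (Theorem 1). Alternating minimization then converges to a critical point of (1) from any nonnegative start (Theorem 3).
- For arbitrary masks, which include the off-diagonal model of [8], we prove exactness with a multiple of order $\sqrt{\alpha/\log\alpha}$ at fixed rank (Theorem 2).
- We prove matching lower bounds, jointly in $r$ and $\alpha$ in the first case (Theorem 4) and in $\alpha$ in the second (Theorem 5).
- We show that order $\alpha^{1/3}$ is necessary even for global minimizers, at every rank and with 0/1 data (Theorem 6).

### 1.3. Outline of the Paper

Section 2 fixes the notation and recalls the algorithm. Section 3 proves exactness and convergence. Section 4 constructs the worst-case instances, and Section 5 lists what remains open.

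## 2. Masked SymNMF Model

### 2.1. Critical Points and Penalty Thresholds

Throughout, $A=\mathcal P_E(X)$ is symmetric and entrywise nonnegative, and $M$ is the 0/1 matrix of $E$. Matrix inequalities, absolute values, minima, and maxima are entrywise. We write $\circ$ for the entrywise product, $\mathbf 1$ for an all-ones vector, and $J$ for a square all-ones matrix. Logarithms are natural.

For $U,V\in\mathbb R_+^{n\times r}$, put

$$Z=\mathcal P_E(UV^T),\qquad R=Z-A,\qquad D=U-V.$$

The pair is a critical point of (2) if

$$G:=RV+\lambda D\ge0,\qquad H:=R^TU-\lambda D\ge0,\qquad G\circ U=H\circ V=0.\tag{5}$$

When $U=V$, these are the KKT conditions of (1). We call $\lambda$ **exact** if every critical point of (2) has $U=V$. The critical points of (2) are then precisely the pairs $(U,U)$ with $U$ critical for (1).

Let $\Lambda(r,\alpha)$ be the supremum of $\lambda/\|A\|_2$ over all rank-$r$ instances with $A\ne0$ in which $\lambda$ is not exact. Here $n$ is arbitrary, and the mask contains the diagonal and has independence number at most $\alpha$. Define $\Lambda'(r,\alpha)$ in the same way without the requirement on the diagonal. Both are nondecreasing in $\alpha$, and also in $r$ because zero columns can be appended.

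### 2.2. ANLS Algorithm Framework

Starting from $U_0,V_0\ge0$, the alternating nonnegative least squares (ANLS) method of [6] computes

$$U_k=\arg\min_{U\ge0}f(U,V_{k-1}),\qquad V_k=\arg\min_{V\ge0}f(U_k,V).\tag{6}$$

Each subproblem is $\lambda$-strongly convex and has a unique solution.

## 3. Equivalence Proofs and Convergence Analysis

### 3.1. Basic Estimates

In Sections 3.1–3.3, $(U,V)$ is an arbitrary critical point of (2). Set

$$W=\min(U,V),\qquad S=W+\tfrac12|D|=\tfrac12(U+V),\qquad T=W+|D|=\max(U,V),$$

and denote the entries of $U,V,D,W,T$ by lower-case letters. The equation $u_{ik}G_{ik}+v_{ik}H_{ik}=0$ reads

$$\sum_j\bigl(R_{ij}u_{ik}v_{jk}+R_{ji}u_{jk}v_{ik}\bigr)+\lambda d_{ik}^2=0.\tag{7}$$

Summing over $i$ and $k$ gives

$$\|Z\|_F^2+\tfrac\lambda2\|D\|_F^2=\langle A,Z\rangle.\tag{8}$$

Thus every $\lambda$ is exact if $A=0$. Otherwise we use the invariance of (5) under $(A,\lambda,U,V)\mapsto(cA,c\lambda,\sqrt c\,U,\sqrt c\,V)$. **In the lemmas and proofs of Sections 3.1–3.3 we normalize $\|A\|_2=1$.** In particular, each row of $A$ has Euclidean norm at most 1.

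Let $\mu=\max_{\|x\|=1}x^TZx$. Since $Z\ge0$, we can fix a maximizer $x\ge0$. The first lemma is contained in the arguments of [5, 6, 11], and we include its proof for completeness.

**Lemma 1.** If $U\ne V$, then $2\lambda-1\le\mu$.

**Proof.** By (5), $\langle G-H,D\rangle=-\langle G,V\rangle-\langle H,U\rangle\le0$. Since $DV^T-UD^T=-DD^T+UV^T-VU^T$, and $A$ and $E$ are symmetric,

$$\langle G-H,D\rangle=2\lambda\|D\|_F^2-\langle R,DD^T\rangle+\tfrac12\|Z-Z^T\|_F^2.$$

Finally, $\langle R,DD^T\rangle\le(\mu+1)\|D\|_F^2$. ∎

The mask enters through the Motzkin–Straus theorem [7], in the form used by de Klerk and Pasechnik [2].

**Lemma 2 [7].** For every $y\in\mathbb R_+^n$,

$$\Bigl(\sum_iy_i\Bigr)^2\le\alpha\Bigl(\sum_iy_i^2+\sum_{i\ne j}M_{ij}y_iy_j\Bigr).$$

Let $P$ equal $ZV$ on the support of $U$ and zero elsewhere. Let $Q$ equal $Z^TU$ on the support of $V$ and zero elsewhere.

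**Lemma 3 (Entrywise Bounds).** We have $P+Q\le2AS$ and $\lambda|D|\le AT$.

**Proof.** By (5),

$$P_{ik}+\lambda d_{ik}=(AV)_{ik}\ \text{ if }u_{ik}>0,\qquad Q_{ik}-\lambda d_{ik}=(AU)_{ik}\ \text{ if }v_{ik}>0.$$

If both entries are positive, adding the equations gives the first claim. If $u_{ik}>0=v_{ik}$, then $Q_{ik}=0$ and $P_{ik}\le(AV)_{ik}\le2(AS)_{ik}$. The opposite case is symmetric, and the case $u_{ik}=v_{ik}=0$ is trivial.

For the second claim, use the first equation when $d_{ik}>0$ and the second when $d_{ik}<0$, together with $P,Q\ge0$. ∎

The next estimate is the source of the exponent $1/3$.

**Lemma 4 (Cubic Bound).** We have $\mu^3\le\|S\mathbf 1\|^2$.

**Proof.** Keep only the terms with $u_{ik}v_{jk}>0$ and apply the arithmetic–geometric mean inequality:

$$\begin{aligned}
x^T(P+Q)\mathbf 1&\ge\sum_{i,j}Z_{ij}\sum_{k:\,u_{ik}v_{jk}>0}(x_iv_{jk}+x_ju_{ik})\\
&\ge2\sum_{i,j}Z_{ij}\sqrt{x_ix_j}\sum_k\sqrt{u_{ik}v_{jk}}\ \ge\ 2\sum_{i,j}Z_{ij}^{3/2}\sqrt{x_ix_j}.
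\end{aligned}$$

By Lemma 3, the left side is at most $2x^TAS\mathbf 1\le2\|S\mathbf 1\|$. Hölder's inequality now gives

$$\mu=\sum_{i,j}Z_{ij}x_ix_j\le\Bigl(\sum_{i,j}Z_{ij}^{3/2}\sqrt{x_ix_j}\Bigr)^{2/3}\Bigl(\sum_{i,j}x_i^2x_j^2\Bigr)^{1/3}\le\|S\mathbf 1\|^{2/3}.\qquad∎$$

### 3.2. Masks with Observed Diagonal

**Theorem 1.** Suppose that $E$ contains the diagonal, and let $\Gamma=\frac12\alpha r(1+\sqrt r)$. Every $\lambda>(1+\frac12\Gamma^{1/3})\|A\|_2$ is exact. In particular, if

$$\lambda>\Bigl(1+\tfrac12\sqrt r\,\alpha^{1/3}\Bigr)\|\mathcal P_E(X)\|_2,$$

then every critical point of (2) has $U=V$, and $U$ is a critical point of (1).

**Proof.** After normalization $\lambda>1$. Put

$$\kappa=1+\frac1{2(\lambda-1)}=\frac{2\lambda-1}{2\lambda-2}.$$

The inequality $\lambda|D|\le A(W+|D|)$ gives $(\lambda-1)\|D\|_F\le\|W\|_F$ and $(\lambda-1)\||D|\mathbf 1\|\le\|W\mathbf 1\|$. Therefore

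$$\|S\|_F\le\kappa\|W\|_F,\qquad\|S\mathbf 1\|\le\kappa\|W\mathbf 1\|.\tag{9}$$

Let $Y=\mathcal P_E(WW^T)$ and $K=W^TW$. We have $Y\le Z$ and $Y\le Z^T$, and the support of $W$ lies in the supports of both factors. Hence Lemma 3 and (9) imply

$$\|Y\|_F^2=\langle YW,W\rangle\le\tfrac12\langle P+Q,W\rangle\le\langle AS,W\rangle\le\kappa\operatorname{Tr}K.$$

Apply Lemma 2 to $y_i=w_{ik}w_{il}$ and sum over $k,l$. Since $M_{ii}=1$, this yields

$$\|W^TW\|_F^2\le\alpha\|\mathcal P_E(WW^T)\|_F^2.\tag{10}$$

Thus $\|K\|_F^2\le\alpha\kappa\operatorname{Tr}K$, or equivalently $\|K-\frac12\alpha\kappa I_r\|_F\le\frac12\alpha\kappa\sqrt r$. It follows that

$$\|W\mathbf 1\|^2\le r\|K\|_2\le\kappa\Gamma.$$

Lemma 4 and (9) now give $\mu\le\kappa\Gamma^{1/3}$. If $U\ne V$, Lemma 1 gives $2\lambda-1\le\kappa\Gamma^{1/3}$. This is the same as $2\lambda-2\le\Gamma^{1/3}$, contrary to the choice of $\lambda$. The last assertion follows from $\Gamma\le\alpha r^{3/2}$. ∎

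To compare Theorem 1 with (4), note that (10) holds for every nonnegative matrix with $n$ rows. Hence, for every $U_0\in\mathbb R_+^{n\times r}$,

$$\|\mathcal P_E(X-U_0U_0^T)\|_F^2\ge\|A\|_F^2-2\|A\|_2\|U_0\|_F^2+\frac{\|U_0\|_F^4}{r\alpha}\ge\|A\|_F^2-r\alpha\|A\|_2^2.$$

Suppose that the diagonal is known and that the other unordered pairs are observed independently with probability $p$. The union bound $\Pr(\alpha\ge k)\le n^ke^{-pk(k-1)/2}$ gives $\alpha\le\lceil4p^{-1}\log n\rceil$ with probability at least $1-1/n$.

Now fix $r$ and $p$, and take a bounded-degree network with $\Omega(n)$ observed edges. Rule (4) demands $\lambda=\Omega(\sqrt n)$ for every initialization, whereas Theorem 1 needs only $\lambda=O((\log n)^{1/3})$. On instances that admit a very accurate initialization, (4) can still be the smaller bound.

### 3.3. Arbitrary Masks

If diagonal entries are missing, some entries of $W$ can be arbitrarily large and (10) fails. We handle these entries with a logarithmic weight. Define

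$$y_{ik}=w_{ik}^2,\qquad\gamma_{ik}=\sum_jM_{ij}y_{jk},\qquad e_{ik}=y_{ik}\sum_jM_{ij}t_{jk}^2,\qquad\widetilde T_{ik}=\frac{t_{ik}}{\sqrt{1+y_{ik}}}.$$

**Lemma 5 (Energy Bounds).** We have

$$y_{ik}\gamma_{ik}\le1,\qquad e_{ik}\le2,\qquad\sum_{i,k}e_{ik}\le2\|Z\|_F^2.\tag{11}$$

If $\lambda\ge8$, then also

$$\|Z\|_F^2+2\|D\|_F^2\le10r\alpha,\qquad\|\widetilde T\|_F^2\le8r\alpha+2\|D\|_F^2\le18r\alpha.\tag{12}$$

**Proof.** Let $\rho_i^2=\sum_j(Z_{ij}^2+Z_{ji}^2)$. Summing (7) over $k$ gives

$$\rho_i^2\le\sum_jA_{ij}(Z_{ij}+Z_{ji})\le\sqrt2\,\rho_i,\tag{13}$$

so all three quantities are at most 2. Since $t_{jk}^2+w_{jk}^2=u_{jk}^2+v_{jk}^2$,

$$\sum_k(e_{ik}+y_{ik}\gamma_{ik})\le\sum_{j,k}M_{ij}(u_{ik}^2v_{jk}^2+v_{ik}^2u_{jk}^2)\le\rho_i^2.$$

Together with $y_{ik}\gamma_{ik}\le e_{ik}$, this proves (11).

For $(i,j)\in E$, (11) gives $y_{ik}y_{jk}\le1$. Each set $\{i:y_{ik}>1\}$ is therefore independent, and the union $\mathcal H$ of these $r$ sets has at most $r\alpha$ nodes. Put $\omega=\sum_{i,k}\min(y_{ik},1)$.

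By (13), the pairs meeting $\mathcal H$ contribute at most $2r\alpha$ to $\langle A,Z\rangle$. The other pairs contribute at most $\sum_{i\notin\mathcal H}\sum_kt_{ik}^2\le2\omega+2\|D\|_F^2$. For $\lambda\ge8$, identity (8) then yields

$$\|Z\|_F^2+2\|D\|_F^2\le2r\alpha+2\omega.$$

Apply Lemma 2 to $(\min(y_{ik},1))_i$, sum over $k$, and use Cauchy–Schwarz:

$$\omega^2/r\le\alpha(\omega+\|Z\|_F^2)\le\alpha(3\omega+2r\alpha).$$

Hence $\omega\le4r\alpha$. Since $\|\widetilde T\|_F^2\le2\omega+2\|D\|_F^2$, (12) follows. ∎

Now set

$$\theta_{ik}=\log\frac{1+\gamma_{ik}}{1+y_{ik}},\qquad\mathcal L=\sum_{(i,j)\in E}\sum_kZ_{ij}u_{ik}v_{jk}(\theta_{ik}+\theta_{jk}).$$

**Lemma 6 (Logarithmic Gain).** For $(i,j)\in E$ we have $\theta_{ik}+\theta_{jk}\ge0$. If $\lambda\ge8$, then

$$\mathcal L\le31r\alpha,\qquad\|D\|_F^2\le\frac{49r\alpha}{\lambda\log\lambda}.$$

**Proof.** For $(i,j)\in E$, put $\ell_{ijk}=\log\frac{1+\gamma_{ik}}{1+y_{jk}}$, so that $\theta_{ik}+\theta_{jk}=\ell_{ijk}+\ell_{jik}$. From $\gamma_{ik}\ge y_{jk}$ and $\log(1+z)\le\sqrt z$ we get

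$$0\le\ell_{ijk}\le\sqrt{\gamma_{ik}/(1+y_{jk})}.$$

This proves the first assertion. Multiply (7) by $\theta_{ik}$ and sum:

$$\mathcal L+\lambda\sum_{i,k}d_{ik}^2\log(1+\gamma_{ik})=\sum_{(i,j)\in E}\sum_kA_{ij}u_{ik}v_{jk}(\ell_{ijk}+\ell_{jik})+\lambda\sum_{i,k}d_{ik}^2\log(1+y_{ik}).\tag{14}$$

Since $\sum_{i,k}t_{ik}^2\gamma_{ik}=\sum_{i,k}e_{ik}$, the first term on the right is at most

$$2\sum_{i,j,k}A_{ij}\,t_{ik}\sqrt{\gamma_{ik}}\;\widetilde T_{jk}\le\sum_{i,k}t_{ik}^2\gamma_{ik}+\|\widetilde T\|_F^2\le2\|Z\|_F^2+\|\widetilde T\|_F^2.$$

Lemma 3 and Cauchy–Schwarz give $\lambda^2d_{ik}^2y_{ik}\le y_{ik}(AT)_{ik}^2\le e_{ik}$. The second term on the right is thus at most $2\|Z\|_F^2/\lambda\le\frac14\|Z\|_F^2$. By (12), the right side of (14) is at most

$$\tfrac94\|Z\|_F^2+2\|D\|_F^2+8r\alpha\le31r\alpha.$$

Both terms on the left of (14) are nonnegative, so each is at most $31r\alpha$.

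Lemma 3 and $y_{jk}\le\gamma_{ik}$ on $E$ also give $\lambda|d_{ik}|\le\sqrt{1+\gamma_{ik}}\,(A\widetilde T)_{ik}$. Therefore

$$\lambda\sum_{i,k}d_{ik}^2\,\frac{\lambda}{1+\gamma_{ik}}\le\|\widetilde T\|_F^2\le18r\alpha.$$

Add this to the bound on the second term on the left of (14). The inequality $\log z+\lambda/z\ge\log\lambda$, with $z=1+\gamma_{ik}$, completes the proof. ∎

**Theorem 2.** For an arbitrary symmetric mask, $\lambda$ is exact under either of the following conditions:

1. $\lambda\ge\max\{8,\ 2\sqrt{r\alpha}\}\,\|A\|_2$;
2. $\alpha\ge2$ and $\lambda\ge\max\{36r^2,\ 21\sqrt{r\alpha/\log\alpha}\}\,\|A\|_2$.

**Proof.** By Lemma 1, it suffices to show $\mu<2\lambda-1$. Under the first condition, (12) gives $\mu\le\sqrt{10r\alpha}<\frac{15}8\lambda\le2\lambda-1$.

Assume the second condition. Since $\log\alpha\le3\alpha^{1/3}$, we have $\lambda\ge\alpha^{1/3}$, and hence

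$$\lambda^2\log\lambda\ge144r\alpha.\tag{15}$$

Put $\tau=\sqrt\lambda$. Call a triple $(i,j,k)$ with $(i,j)\in E$ *low* if $\theta_{ik}+\theta_{jk}\le\log\tau$, and *high* otherwise. Split $Z=Z^{\rm lo}+Z^{\rm hi}$ by assigning each term $u_{ik}v_{jk}$ according to its triple. Lemma 6 gives

$$\|Z^{\rm hi}\|_F^2\le\langle Z,Z^{\rm hi}\rangle\le\frac{\mathcal L}{\log\tau}\le\frac{62r\alpha}{\log\lambda}.\tag{16}$$

For the low part, fix $k$ and omit it from the notation. Let $\delta=\sum_id_i^2$ and $c_i=(1+y_i)/(1+\gamma_i)$. Low pairs satisfy $\tau c_ic_j\ge1$. By (11),

$$c_i\gamma_i\le1,\qquad c_j\sum_iM_{ij}t_i^2\le\frac{2\gamma_j+2\delta+e_j}{1+\gamma_j}\le2+2\delta.$$

Cauchy–Schwarz therefore yields

$$\sum_{\rm low}x_ix_jt_iw_j\le\sqrt\tau\sum_{(i,j)\in E}(x_i\sqrt{c_i}\,w_j)(x_j\sqrt{c_j}\,t_i)\le\sqrt{2\tau(1+\delta)}.$$

The set of low pairs is symmetric, and $u_iv_j\le t_iw_j+w_it_j+|d_i||d_j|$. Thus

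$$\sum_{\rm low}x_ix_ju_iv_j\le2\sqrt{2\tau(1+\delta)}+\delta\le3\tau+2\delta.$$

Summing over $k$ gives $x^TZ^{\rm lo}x\le3r\sqrt\lambda+2\|D\|_F^2$. Combining this with (15), (16), Lemma 6, and $\lambda\ge36r^2$, we obtain

$$\mu\le\sqrt{\frac{62r\alpha}{\log\lambda}}+3r\sqrt\lambda+\frac{98r\alpha}{\lambda\log\lambda}\le\Bigl(\frac{\sqrt{62}}{12}+\frac12+\frac{98}{144}\Bigr)\lambda<1.9\lambda<2\lambda-1.\qquad∎$$

### 3.4. Convergence Analysis of the ANLS Algorithm

We use the following case of [1, Theorem 2.9]. Let $\Phi$ be a proper semialgebraic function that is continuous on its closed domain. Suppose that a bounded sequence $z_k$ in this domain satisfies, for some $a,b>0$,

$$\Phi(z_{k-1})-\Phi(z_k)\ge a\|z_k-z_{k-1}\|^2,\qquad\operatorname{dist}(0,\partial\Phi(z_k))\le b\|z_k-z_{k-1}\|.$$

Then $z_k$ converges to a critical point of $\Phi$. The verification below follows the unmasked case [5, 11]. The new points are the size of $\lambda$ and the arbitrary start.

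**Theorem 3.** Under the hypotheses of Theorem 1, the iterates (6) converge from any $U_0,V_0\ge0$ to a pair $(U^*,U^*)$, where $U^*$ is a critical point of (1).

**Proof.** Let $\Phi$ be $f$ plus the indicator function of the constraints, and let $z_k=(U_k,V_k)$. Strong convexity of the subproblems gives the decrease condition with $a=\lambda/2$. Since the diagonal is observed,

$$\|U\|_F^2+\|V\|_F^2=\|U-V\|_F^2+2\operatorname{Tr}\mathcal P_E(UV^T).\tag{17}$$

Hence the sublevel sets of $f$, and with them the iterates, are bounded.

Optimality in (6) shows that $(\nabla_Uf(U_k,V_k)-\nabla_Uf(U_k,V_{k-1}),\,0)\in\partial\Phi(z_k)$. The subgradient condition follows because $\nabla f$ is Lipschitz on bounded sets. The sequence therefore converges to a critical point of (2), to which Theorem 1 applies. ∎

## 4. Worst-Case Instances for Masked SymNMF

We no longer normalize $\|A\|_2$. Each instance contains a fully observed set of nodes, the *core*, on which the data vanish. Sparse data attached to the core force a large product on it.

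### 4.1. Basic Construction

**Lemma 7.** Let $s$ be an entrywise positive vector and let $R_0=\mathcal P_E(ss^T)-A$. Suppose that $R_0s=0$ and that the largest eigenvalue $\sigma$ of $R_0$ is positive. Then there are rank-two instances on the same mask, with nonnegative data $A'$ and a nonexact penalty $\lambda$, for which $\lambda/\|A'\|_2$ is arbitrarily close to $\sigma/(2\|A\|_2)$.

**Proof.** Let $d$ be an eigenvector for $\sigma$. For $0<\eta<1$ and $\varepsilon>0$, set $\lambda=(1-\eta)\sigma/2$ and

$$U=\tfrac1{\sqrt2}[s+\varepsilon d,\ s-\varepsilon d],\qquad V=\tfrac1{\sqrt2}[s-\varepsilon d,\ s+\varepsilon d],$$

$$A'=(1-\eta)A+\mathcal P_E(\eta ss^T-\varepsilon^2dd^T).$$

For small $\varepsilon$, depending on $\eta$, all three matrices are nonnegative. Since $UV^T=ss^T-\varepsilon^2dd^T$, the residual is $(1-\eta)R_0$, and $G=H=0$ in (5). Now let $\eta,\varepsilon\to0$. ∎

For an integer $m\ge1$, put $c=m^{-1/3}$. Attach one pendant node to each node of a core of size $m$:

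$$M_1=\begin{pmatrix}J&I\\I&I\end{pmatrix},\qquad A_1=\begin{pmatrix}0&(1+c)I\\(1+c)I&(1-c)I\end{pmatrix},\qquad s=\begin{pmatrix}c\mathbf 1\\\mathbf 1\end{pmatrix}.\tag{18}$$

The independence number is $m$, and the row sums give $\|A_1\|_2\le2$. With $Z_1=M_1\circ ss^T$,

$$Z_1-A_1=\begin{pmatrix}c^2J&-I\\-I&cI\end{pmatrix}.$$

This matrix annihilates $s$, and its largest eigenvalue is at least $mc^2=m^{1/3}$. Lemma 7 gives

$$\Lambda(2,m)\ge\tfrac14m^{1/3}.\tag{19}$$

### 4.2. Impact of the Rank

**Theorem 4.** For all $r,\alpha\ge2$,

$$\tfrac1{24}\sqrt r\,\alpha^{1/3}\le\Lambda(r,\alpha)\le1+\tfrac12\sqrt r\,\alpha^{1/3}.$$

**Proof.** The upper bound is Theorem 1. We first show that, for every prime $q\ge3$ and every $m\ge1$,

$$\Lambda(q^2+q+2,\ 2m)\ge\tfrac18(q+1)m^{1/3}.\tag{20}$$

(i) *A symmetric critical point.* Let $B$ be the $q^2\times(q^2+q)$ point–line incidence matrix of the affine plane over $\mathbb F_q$. Its columns sum to $q$, and $BB^T=qI+J$. For $Z_2=BB^T/(2q)$ and $\zeta=(q+1)/2\ge2$, we have

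$$Z_2B-B=\tfrac12(\mathbf 1\mathbf 1^T-B),\qquad Z_2\mathbf 1=\zeta\mathbf 1.$$

Take two disjoint copies of (18), and reuse $M_1,A_1,Z_1,s$ for their direct sums. Then $Z_1s=A_1s\ge0$. The mask $M_1\otimes J$, with $J$ of order $q^2$, contains the diagonal and has independence number $2m$. On this mask, $F=s\otimes B/\sqrt{2q}$ has masked product $Z_1\otimes Z_2$. Put $R_0=Z_1\otimes Z_2-A_1\otimes I$. Then

$$R_0F=(A_1s)\otimes(Z_2B-B)/\sqrt{2q}$$

is nonnegative and vanishes on the support of $F$.

For $h=1,2$, let $a_h$ and $b_h$ be the indicator vectors of the enlarged core and the enlarged pendant set in copy $h$. Each has $N=mq^2$ ones. With $\lambda=\zeta/(2c)$,

$$R_0a_h=2\lambda a_h+(c\zeta-c-1)b_h.\tag{21}$$

(ii) *Two unequal columns.* Add two nodes whose rows and columns are fully observed. This does not change the independence number. Let $e,e'$ be their coordinate vectors, and extend $F$, $R_0$, $A_1\otimes I$, $a_h$, and $b_h$ by zeros. For $\eta,\xi>0$, define

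$$g=e-e',\qquad z=a_1+a_2-c(b_1+b_2),\qquad F'=F+\eta(e+e')\mathbf 1^T,$$

$$u=e+\xi a_1,\qquad v=e+\xi a_2,\qquad U=[F',u,v],\qquad V=[F',v,u],$$

$$R=R_0-\lambda\xi(zg^T+gz^T)+\lambda N\xi^2gg^T,\qquad A=\mathcal P_E(UV^T)-R.$$

Both $R$ and $A$ are symmetric and supported on $E$.

We check (5). Since $g^TF'=z^TF'=0$, we have $RF'=R_0F$, which is nonnegative and vanishes on the support of $F'$. Next, $g^Tv=1$ and $z^Tv=\xi N$, so $Rv=\xi(R_0a_2-\lambda z)$. By (21),

$$Rv+\lambda(u-v)=\xi\Bigl[(c\zeta-c-1)b_2+\tfrac\zeta2(b_1+b_2)\Bigr].$$

This vector is nonnegative because $\zeta\ge2$, and it vanishes on the support of $u$. Exchanging the two copies gives the corresponding statement for $Ru+\lambda(v-u)$ and $v$. Hence $(U,V)$ is critical, and $U\ne V$.

(iii) *The data.* On the old nodes, $A=A_1\otimes I\ge0$, because no pair joining the two cores is observed. In the two new rows, $F'F'^T$ is positive and independent of $\xi$, while $R=O(\xi)$. Thus $A\ge0$ for small $\xi$, depending on $\eta$. As $\eta,\xi\to0$, the matrix $A$ tends to $A_1\otimes I+2ee^T$, whose norm is 2. Since $\lambda/2=(q+1)m^{1/3}/8$, this proves (20).

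(iv) *General parameters.* For $2\le r\le13$, the lower bound follows from (19). For $r\ge14$, let $q\ge3$ be the largest prime with $q^2+q+2\le r$. Bertrand's postulate gives a prime in $(q,2q)$, so $r<4q^2$. Take $m=\lfloor\alpha/2\rfloor\ge\alpha/3$ in (20) and use $16\cdot3^{1/3}<24$. ∎

### 4.3. Impact of a Missing Diagonal

**Theorem 5.** For all $r,\alpha\ge2$,

$$\frac1{38}\sqrt{\frac\alpha{\log\alpha}}\le\Lambda'(r,\alpha)\le\max\Bigl\{36r^2,\ 21\sqrt{\frac{r\alpha}{\log\alpha}}\Bigr\}.$$

**Proof.** The upper bound follows from Theorem 2, whose proof uses $\alpha$ only as an upper bound on the independence number.

For $L\ge1$, take a fully observed core of $16^L$ nodes. Attach to each core node $p_0$ its own path $p_0,p_1,\dots,p_{2L}$. Outside the core, observe only the path edges and the diagonal entry at each $p_{2L}$. Set $s(p_{2j})=2^{j-L}$ and $s(p_{2j+1})=2^{L-j}$. Choose the data as in the following table, where $R_0=\mathcal P_E(ss^T)-A$.

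| Observed pair $(i,i')$ | $s_is_{i'}$ | $A_{ii'}$ | $s_i(R_0)_{ii'}s_{i'}$ |
|---|---|---|---|
| Within the core | $4^{-L}$ | $0$ | $16^{-L}$ |
| $p_{2j},\,p_{2j+1}$ | $1$ | $2$ | $-1$ |
| $p_{2j+1},\,p_{2j+2}$ | $2$ | $3/2$ | $1$ |
| $p_{2L},\,p_{2L}$ | $1$ | $2$ | $-1$ |

The values in the last column sum to zero at each node, so $R_0s=0$. The row sums give $\|A\|_2\le7/2$, and the core block shows that the largest eigenvalue of $R_0$ is at least $4^L$. There are $n_L=(2L+1)16^L$ nodes, so Lemma 7 yields $\Lambda'(2,n_L)\ge4^L/7$.

If $\alpha\ge48$, choose the largest $L$ with $n_L\le\alpha$. Then

$$\alpha<n_{L+1}\le80L\,16^L\le29\cdot16^L\log\alpha,$$

and the bound follows from $7\sqrt{29}<38$. For $2\le\alpha<48$, the claimed lower bound is less than $1/4$ and follows from (19). ∎

### 4.4. Global Minimizers

The critical points constructed above need not be minimizers. The last result shows that the factor $\alpha^{1/3}$ remains necessary even if (2) is solved globally.

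**Theorem 6.** For all $r,m\ge1$, there is a rank-$r$ instance with 0/1 data, observed diagonal, $\alpha\le m+1$, and $\|A\|_2\le2$ that has the following property. If $0<\lambda<\frac13m^{1/3}-1$, then (2) has global minimizers and all of them satisfy $U\ne V$.

**Proof.** Let $N=rm$ and, with blocks of order $N$,

$$M=\begin{pmatrix}J&I\\I&I_m\otimes J_r\end{pmatrix},\qquad A=\begin{pmatrix}0&I\\I&I\end{pmatrix}.$$

The nodes are covered by $m+1$ fully observed sets, so $\alpha\le m+1$. Minimizers exist by (17).

Consider a pair $U=V$ with upper block $C$ and lower block $L$. Put

$$a=\|C\|_F/\sqrt N,\qquad\eta=\|L\|_F^2/N-1,\qquad t=\langle C,L\rangle/N.$$

Then $t\le a\sqrt{1+\eta}\le a(1+\eta/2)$. Use $\|CC^T\|_F^2\ge\|C\|_F^4/r$ on the core, and convexity of the square on the diagonals of the other three blocks. This gives

$$2f(U,U)/N\ge ma^4+2(1-t)^2+\eta^2.$$

We claim that $4t-2t^2-\eta^2\le4a$. This is clear if $t\le a$. If $t>a$, it follows from $4t\le4a+2a\eta\le4a+a^2+\eta^2$. Consequently,

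$$2f(U,U)/N\ge2+ma^4-4a\ge2-3m^{-1/3}.$$

Now let $L$ be a vertical stack of $m$ copies of $I_r$, and take

$$U=\begin{pmatrix}L/(1+\lambda)\\L\end{pmatrix},\qquad V=\begin{pmatrix}0\\L\end{pmatrix}.$$

For this pair, $2f(U,V)/N=2-1/(1+\lambda)<2-3m^{-1/3}$. Its objective value is therefore smaller than that of every pair with equal factors. ∎

Together with Theorem 1, this also gives $\Lambda(1,\alpha)=\Theta(\alpha^{1/3})$ as $\alpha\to\infty$.

## 5. Conclusion and Future Work

For nonnegative data, the worst-case exact penalty of Masked SymNMF is $\Theta(\sqrt r\,\alpha^{1/3})\|\mathcal P_E(X)\|_2$ when the diagonal is observed and $r,\alpha\ge2$. For arbitrary masks it is $\Theta(\sqrt{\alpha/\log\alpha})\|\mathcal P_E(X)\|_2$ at every fixed rank $r\ge2$. We have not determined the best constants, the optimal dependence on $r$ when the diagonal is missing, or whether the factor $\sqrt r$ is needed for global minimizers. Our upper bounds also use the nonnegativity of the data, which the pointwise test (3) does not need.

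## References

[1] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

[2] E. de Klerk and D. V. Pasechnik, *Approximation of the stability number of a graph via copositive programming*, SIAM J. Optim., 12 (2002), pp. 875–892.

[3] E. Hu, *Spectral thresholds and observation masks for factor agreement in low-rank PSD learning*, arXiv:1811.01198, revised version.

[4] D. Kuang, S. Yun, and H. Park, *SymNMF: nonnegative low-rank approximation of a similarity matrix for graph clustering*, J. Global Optim., 62 (2015), pp. 545–574.

[5] X. Li, Z. Zhu, Q. Li, and K. Liu, *A provable splitting approach for symmetric nonnegative matrix factorization*, arXiv:2301.10499.

[6] A. Liu, R. Gu, and R.-J. Zhang, *Masked symmetric nonnegative matrix factorization for community detection in incomplete networks*, arXiv:2606.11981.

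[7] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[8] F. Moutier, A. Vandaele, and N. Gillis, *Off-diagonal symmetric nonnegative matrix factorization*, arXiv:2003.04775.

[9] B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi, *Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods*, arXiv:2110.10279.

[10] L. Yang, H. Wan, M. Zhang, and L. Liang, *Fast and effective computation of generalized symmetric matrix factorization*, arXiv:2603.19147.

[11] Z. Zhu, X. Li, K. Liu, and Q. Li, *Dropping symmetry for fast symmetric nonnegative matrix factorization*, in Advances in Neural Information Processing Systems, 2018; arXiv:1811.05642.
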